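\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{When Is the Geometric Mean \\ a Sufficient Summary of Randomness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the latent propensity-risk model of Knaeble, Osting and Tshiaba, a $2\times2$ table can be explained without causation exactly when the geometric mean of two coefficients of determinism is at least $|\phi|$. We ask whether this one number still decides the matter when there are more categories. With the maximal correlation $\rho$ in place of $|\phi|$, it does for a binary exposure and an arbitrary outcome. It fails for some positive table of every size from $3\times 3$ upward. For an exposure with $m$ levels, the worst factor by which it understates the required determinism lies between $c\sqrt m/\log m$ and $35\sqrt m$. Among tables whose cells are at most $M$ times their values under independence, the worst-case required sum of the two coefficients is asymptotic to $\log M/\log\rho^{-2}$ as $\rho\to0$. Large random tables are extremal, and for them the deciding summary is the arithmetic mean.
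\end{abstract}

\maketitle

\section{Introduction}
An exposure and an outcome can be associated merely because the individuals who are prone to one are also prone to the other. Such an explanation requires individuals to differ. Knaeble, Osting and Tshiaba \cite{KOT} measure these differences with two \emph{coefficients of determinism}, $R_p^2$ and $R_r^2$. These are the fractions of the variance of a binary exposure and of a binary outcome that are due to individual propensity and individual risk. They prove that the least value of $R_pR_r$ in a non-causal explanation is $|\phi|$, the absolute correlation of the observed table. They also state that every way of dividing this product between the two coefficients can occur \cite[Section 5]{KOT}. On that ground they define randomness through the geometric mean of $R_p^2$ and $R_r^2$, and they set the arithmetic mean aside.

This second statement is what makes the method sharp in practice. An investigator has one bound for $R_p^2$ and another for $R_r^2$, perhaps from two twin studies \cite{KOT24}. If only some divisions of the product can occur, then multiplying the two bounds discards evidence of causation.

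\emph{We ask for which tables the geometric mean is a sufficient summary, and how much it can lose when it is not.} We give three answers.

First, the geometric mean is sufficient for all $m\times n$ tables if and only if $\min\{m,n\}=2$ (Theorem~\ref{t:binary}). When the exposure is binary, the outcome may even be continuous or multivariate.

Second, a geometric mean of $35$ times Pearson's $\phi$ explains any table, whatever its size and margins and however the product is divided (Theorem~\ref{t:phi}). It follows that the loss is bounded in terms of the number $m$ of exposure levels alone. The worst loss is a factor $m^{1/2-o(1)}$ (Corollary~\ref{c:loss}).

Third, in large tables a very weak association can require substantial determinism. If $\rho$ is the maximal correlation, the required amount can be of order $1/\log(1/\rho)$ rather than $\rho$. We find the worst case with its exact constant (Corollary~\ref{c:log}). For the random tables that attain it, the boundary between explainable and unexplainable is asymptotically a level set of the arithmetic mean (Theorem~\ref{t:random}).

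\subsection{Comparison to previous work}
The closest work is \cite{KOT} and its continuations \cite{KOT23,KOT24} on dichotomous exposures and outcomes. Products of two coefficients of determination also govern the omitted variable bounds of \cite{CH,CCNSS}, which concern the bias of a single estimand. Here one latent distribution has to reproduce a whole table. For Gaussian vectors with a cross-covariance of rank one, Wegelin and Richardson \cite{WR} describe the possible divisions between the two loadings of a latent variable. The constraint in their setting is positive semidefiniteness. In ours the difficulty is that probabilities must be nonnegative.

Information theorists measure a common cause by its mutual information with the observed pair \cite{Wyner} or by its entropy \cite{Koc}. Maximal correlation appears in \cite{LYu} as a measure of the dependence that remains after conditioning. We use it for the two links between the common cause and the observed variables. The inequality $R_pR_r\geq\rho$ is then the classical submultiplicativity of maximal correlation. We know of no earlier study of which pairs $(R_p,R_r)$ are attainable beyond the $2\times2$ case.

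Several of our tools come from the decomposition of graphs into complete bipartite graphs, where logarithmic factors are familiar \cite{CLT,KPSS}. The last step in the proof of Theorem~\ref{t:phi} is a two-sided, weighted version of the sampling in \cite[Lemma 2]{CLT}, which builds on \cite{BFM}. The construction for Theorem~\ref{t:weak} is a form of dependent random choice \cite{FS}. The lower bound in Theorem~\ref{t:random}(i) uses the first moment argument of \cite[Lemma 3]{CLT}. The results in \cite{CLT,KPSS} bound the number of pieces that meet a vertex. Our upper bounds control all scores of the categories at once, allow arbitrary margins, and do not depend on the size of the table.

\subsection{Outline}
Section~\ref{methods} extends the model to general tables, and Section~\ref{results} states the results. Section~\ref{examples} works through two examples. Section~\ref{discussion} interprets the results and lists what remains open. The proofs are in Appendix~\ref{proofs}.

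\section{Methods}\label{methods}
Let the exposure $e$ have $m\geq2$ categories and the outcome $d$ have $n\geq2$. The population table is $P_{xy}=P(e=x,d=y)$, with positive margins $u_x=P(e=x)$ and $v_y=P(d=y)$. Each individual has a propensity $p$ and a risk $r$, which are probability vectors of lengths $m$ and $n$. Under the null hypothesis $H_0$ of no causal effect, $e$ and $d$ are drawn independently from $p$ and $r$. A distribution $\mu$ of $(p,r)$ is therefore \emph{feasible} if
\[
E_\mu[p_xr_y]=P_{xy}\qquad\text{for all }x,y.
\]

\subsection{Coefficients of determinism}
A \emph{standard score} for $e$ is a function $h$ of the categories with mean zero and variance one under $u$. Standard scores $g$ for $d$ are defined using $v$. Writing $p(h)=\sum_xp_xh(x)$, we set
\[
R_p^2=\sup_hE_\mu[p(h)^2],\qquad R_r^2=\sup_gE_\mu[r(g)^2].
\]
Thus $R_p^2\leq a$ says that individual attributes explain at most a fraction $a$ of the variance of the exposure, however its categories are scored. For a binary variable this is the coefficient of \cite{KOT}.

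The maximal correlation \cite{Renyi} of two random variables is the supremum of the correlations between functions of them. We denote it by $\rho(\cdot,\cdot)$ and abbreviate
\[
\rho=\rho(e,d)=\sup_{h,g}E[h(e)g(d)].
\]
These definitions also apply when $d$ takes values in a standard Borel space. Then $r$ is a probability measure, and feasibility means $E_\mu[p_xr(B)]=P(e=x,d\in B)$ for all $x$ and all Borel sets $B$.

\subsection{The feasible region}
The bounds on determinism that are compatible with $H_0$ form the region
\[
\F=\bigl\{(a,b)\in[0,1]^2\colon \text{some feasible $\mu$ has $R_p^2\leq a$ and $R_r^2\leq b$}\bigr\}.
\]
Bounds $(a,b)$ warrant rejection of $H_0$ exactly when $(a,b)\notin\F$. We call the geometric mean \emph{sufficient} for a table if membership in $\F$ depends only on $ab$.

\begin{rem}
Requiring $R_p^2=a$ and $R_r^2=b$ gives the same region. Indeed, with probability $s$ replace $p$ by the point mass at a category drawn from $p$. This preserves feasibility and $R_r^2$, and it changes $R_p^2$ to $s+(1-s)R_p^2$. The same can be done for $r$.
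\end{rem}

\subsection{Measures of association}
Let $L(x,y)=P_{xy}/(u_xv_y)$ and $K=L-1$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of functions of $x$ or of $y$ are weighted by $u$ or by $v$. A kernel $N$ acts by
\[
(Ng)(x)=\sum_yN(x,y)g(y)v_y,\qquad (N^*h)(y)=\sum_xN(x,y)h(x)u_x.
\]
Then $K\one=0$, $K^*\one=0$, and $\rho$ is the operator norm of $K$. Let $\sigma$ be the operator norm of the kernel $|K(x,y)|$. Let $\phi\geq0$ be Pearson's coefficient, given by $\phi^2=\sum_{x,y}u_xv_yK(x,y)^2$. Since $\phi$ is the Hilbert--Schmidt norm of both kernels and $K$ has rank at most $m-1$,
\begin{equation}\label{e:norms}
\rho\leq\sigma\leq\phi\leq\sqrt{m-1}\,\rho.
\end{equation}

For vectors of probabilities, $|\cdot|$ is the unweighted Euclidean norm. Summing the inequalities $\Var(p_x)\leq R_p^2\,u_x(1-u_x)$ over $x$ gives
\begin{equation}\label{e:gini}
E|p-u|^2=E|p|^2-|u|^2\leq R_p^2\,(1-|u|^2),
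\end{equation}
and likewise for $r$.

\section{Results}\label{results}
We begin with two elementary inclusions. All sets of pairs $(a,b)$ are understood to lie in $[0,1]^2$.

\begin{proposition}\label{p:basic}
The region $\F$ is convex and contains $(1,\rho^2)$ and $(\rho^2,1)$. Moreover,
\begin{equation}\label{e:sandwich}
\{a+b\geq1+\rho^2\}\ \subseteq\ \F\ \subseteq\ \{ab\geq\rho^2\}.
\end{equation}
\end{proposition}
\noindent The proof is in Appendix~\ref{a:basic}. The minimum of $R_pR_r$ is thus always $\rho$, and the threshold of \cite{KOT} extends to $T=1-\rho$. However, the minimizers just given make the exposure or the outcome completely deterministic. The geometric mean is sufficient exactly when the whole hyperbola between them is attainable.

\begin{theorem}[Sufficiency of the geometric mean]\label{t:binary}\leavevmode
\begin{enumerate}
\item[(i)] If the exposure is binary and the outcome takes values in any standard Borel space, then $\F=\{ab\geq\rho^2\}$.
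\item[(ii)] For all $m,n\geq3$ there is an $m\times n$ table with positive entries for which $(\rho,\rho)\notin\F$.
\end{enumerate}
By symmetry, the geometric mean is sufficient for all $m\times n$ tables if and only if $\min\{m,n\}=2$.
\end{theorem}
\noindent The proof is in Appendix~\ref{a:binary}. For (i) we spread the variable $P(e=1\mid d)$ by small martingale steps. The steps stay in $[0,1]$ and keep the regressions in both directions linear.

\begin{rem}
Unlike \cite{KOT}, we allow $p$ and $r$ to have zero entries. For positive tables and $a,b<1$ this does not affect (i). Apply it to the table with kernel $K/c^2$ and the pair $(a/c^2,b/c^2)$, where $c<1$ is close to one. Then replace $(p,r)$ by $(u+c(p-u),\,v+c(r-v))$.
\end{rem}

The next theorem shows that a geometric mean of order $\phi$ is always enough.

\begin{theorem}[A universal bound]\label{t:phi}
For every table, $\{\sqrt{ab}\geq35\sigma\}\subseteq\F$. In particular,
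\[
\{\sqrt{ab}\geq35\phi\}\ \subseteq\ \F\ \subseteq\ \{\sqrt{ab}\geq\rho\}.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{a:phi}. In a large table $\rho$ can be tiny while $\phi$ is not. The following bound covers that case.

\begin{theorem}[Weak association]\label{t:weak}
Suppose $L\leq M$. For every integer $k\geq1$ and every $\lambda\in[0,1]$ there is a feasible distribution with
\[
R_p^2\leq\frac{\lambda}{k}+8k^3M^k\rho^2,\qquad R_r^2\leq\frac{1-\lambda}{k}+8k^3M^k\rho^2.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{a:weak}. The bound is useful for $k$ up to about $\log\rho^{-2}/\log M$. Random tables show that neither this range nor the linear trade-off can be improved in general.

\begin{theorem}[Random tables]\label{t:random}
Let $P$ be proportional to an $n\times n$ matrix $W$ with independent entries distributed as below. Fix $\theta,\gamma,\epsilon\in(0,1)$. The following hold with probability tending to one as $n\to\infty$.
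\begin{enumerate}
\item[(i)] Suppose $W_{xy}$ is $1$ with probability $\theta$ and $0$ otherwise, and put $\tau=\log(1/\theta)/\log n$. Then $\rho=\Theta(n^{-1/2})$ and
\[
\{a+b\geq(1+\gamma)\tau,\ \min\{a,b\}\geq\gamma\tau\}\ \subseteq\ \F\ \subseteq\ \{a+b\geq(1-\gamma)\tau\}.
\]
\item[(ii)] Suppose $W_{xy}$ is $1+\epsilon$ or $1-\epsilon$ with equal probability. Then $\rho=\Theta(n^{-1/2})$ and
\[
\F\subseteq\Bigl\{a+b\geq\frac{\epsilon^2}{13\log n}\Bigr\}.
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{a:random}. In (i) the boundary of the rescaled region $\F/\tau$ tends, away from the axes, to the line $a+b=1$. In this sense the arithmetic mean is the sufficient summary. Part (ii) shows that the gap between $n^{-1/2}$ and $1/\log n$ does not rely on empty cells.

Two corollaries, proved in Appendix~\ref{a:cor}, describe the worst cases.

\begin{corollary}[Loss for a given number of exposure levels]\label{c:loss}
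Let $\kappa_m$ be the infimum of those $\kappa\geq1$ for which $\{\sqrt{ab}\geq\kappa\rho\}\subseteq\F$ holds for every table with $m$ rows. Then $\kappa_2=1$, and there is an absolute constant $c>0$ such that
\[
\max\Bigl\{\frac54,\ \frac{c\sqrt m}{\log m}\Bigr\}\leq\kappa_m\leq35\sqrt{m-1}\qquad(m\geq3).
\]
\end{corollary}

\begin{corollary}[Determinism needed for a given association]\label{c:log}
Fix $M>1$. Let $\Sigma(\delta)$ be the supremum of $\inf_{(a,b)\in\F}(a+b)$ over tables of all sizes with $L\leq M$ and $\rho\leq\delta$. Then
\[
\Sigma(\delta)=(1+o(1))\,\frac{\log M}{\log\delta^{-2}}\qquad\text{as }\delta\to0.
\]
\end{corollary}

\section{Example applications}\label{examples}
Both examples are constructed so that $\F$ can be found by hand. They attain the two sides of \eqref{e:sandwich}.

\subsection{Do two kinds of individual suffice?}
The optimal distributions in \cite{KOT} have two atoms. Table~\ref{T1} shows that more are needed once the outcome has three levels.

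\begin{table}[ht]
\centering
\caption{Relative counts for a binary exposure and a graded outcome, with $\rho^2=1/8$.}
\label{T1}
\begin{tabular}{lccc}
\toprule
&None&Mild&Severe\\
\midrule
Unexposed&3&4&1\\
Exposed&1&4&3\\
\bottomrule
\end{tabular}
\end{table}

By Theorem~\ref{t:binary}, $\F=\{ab\geq1/8\}$. For $1/8\leq a<1/4$ and $b=1/(8a)$, take three kinds of individual in proportions $2a$, $1-4a$ and $2a$. Give them exposure probabilities $1/4$, $1/2$ and $3/4$, and risks $(b,1-b,0)$, $(0,1,0)$ and $(0,1-b,b)$. This reproduces the table with $R_p^2=a$. The odd and even standard scores of the outcome have explained fractions $b$ and $2b-1$, so $R_r^2=b$. With only two kinds, the exposure probabilities would have to enclose $[1/4,3/4]$, which forces $R_p^2\geq1/4$.

\subsection{Can the arithmetic mean be exactly sufficient?}\label{s:plane}
Let $P$ be proportional to the incidence matrix $N$ of a projective plane of order $\nu$, so that $m=n=\nu^2+\nu+1$. We include the case $\nu=1$, the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. Every row and column has $\nu+1$ ones, and $NN^\top=\nu I+\one\one^\top$. Hence $\rho^2=\nu/(\nu+1)^2$.

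For a feasible distribution, the supports of $p$ and $r$ almost surely span a submatrix of ones. There is no such $2\times2$ submatrix. So one of $p,r$ is a point mass and the other has at most $\nu+1$ atoms, which gives $|p|^2+|r|^2\geq1+1/(\nu+1)$. By \eqref{e:gini},
\[
R_p^2+R_r^2\geq\frac{n\bigl(1+1/(\nu+1)\bigr)-2}{n-1}=1+\rho^2.
\]
Therefore $\F=\{a+b\geq1+\rho^2\}$. For $\nu=1$ and equal bounds $a=b$, the geometric mean rejects $H_0$ when $a<1/2$, although rejection is warranted whenever $a<5/8$. As $\nu\to\infty$ the first cutoff tends to zero and the second stays above $1/2$.

\section{Discussion}\label{discussion}
With a binary exposure, an investigator can multiply the two bounds on determinism without loss, and there is no need to dichotomize the outcome. The comparison is between $ab$ and
\[
\rho^2=\frac{\Var\bigl(P(e=1\mid d)\bigr)}{\Var(e)}.
\]
When both variables have three or more levels, the same comparison is valid but can be conservative. Many weak and unrelated contrasts can be much harder to explain than the strongest one among them.

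Our definition of $R_p^2$ asks for a bound over all scores, which may be hard to supply. The lower bounds in Theorems~\ref{t:binary}(ii) and~\ref{t:random} and in Section~\ref{s:plane} use it only through \eqref{e:gini}. They therefore need only bounds on $E|p|^2$ and $E|r|^2$. These are concordance rates: $E|p|^2$ is the probability that two individuals who share a propensity receive the same exposure in independent draws.

Entropy was suggested in \cite{KOT} as an alternative sensitivity parameter. It appears here although our coefficients involve only variances. In Theorem~\ref{t:random}(i) the mutual information of $e$ and $d$ tends to $\log(1/\theta)$, and each margin has entropy $\log n+o(1)$. The critical sum $\tau$ is thus asymptotic to their ratio, Theil's uncertainty coefficient \cite{Theil}.

\subsection{Future directions}
We have not closed the logarithmic gap in Corollary~\ref{c:loss}, nor optimized the constant $35$. We do not know whether $\sqrt{ab}\geq\phi$ already implies $(a,b)\in\F$. That statement would contain the finite case of Theorem~\ref{t:binary}(i).

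All of our results concern population tables. Sampling noise in a large table resembles the perturbation in Theorem~\ref{t:random}(ii), so computing $\F$ from raw frequencies could overstate the evidence for causation. Confidence statements for $\F$ are needed before the gains found here are used on data.

\appendix
\section{Mathematical proofs}\label{proofs}

\subsection{Proof of Proposition~\ref{p:basic}}\label{a:basic}
Mixtures of feasible distributions are feasible, and $R_p^2$ and $R_r^2$ are suprema of linear functions of $\mu$. Hence $\F$ is convex. Taking $p$ to be the point mass at $e$, and $r$ the law of $d$ given $e$, yields $(R_p^2,R_r^2)=(1,\rho^2)$. The symmetric choice yields $(\rho^2,1)$, and the first inclusion follows. For the second, standard scores satisfy
\[
E[h(e)g(d)]=E_\mu[p(h)r(g)]\leq R_pR_r
\]
by the Cauchy--Schwarz inequality. The same argument applies to a standard Borel outcome. \hfill$\blacksquare$

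\subsection{Proof of Theorem~\ref{t:binary}}\label{a:binary}
We use two standard facts. First, $\rho(X,Y)$ is the norm of conditional expectation on centered square-integrable functions. Hence $\rho(X,Z)\leq\rho(X,Y)\rho(Y,Z)$ when $X$ and $Z$ are independent given $Y$. Second, for variables in a compact interval, $\rho(X,Y)\leq c$ is equivalent to
\[
\Cov(f(X),g(Y))^2\leq c^2\Var f(X)\Var g(Y)\qquad\text{for all continuous }f,g.
\]
Hence maximal correlation is lower semicontinuous under weak convergence of joint laws.

\begin{lemma}\label{l:step}
Let $Z$ be a nonconstant variable with mean zero and exactly $n$ values in a compact interval $I$, at least one of them interior. For every $\lambda<1$ sufficiently close to one, there is a variable $Z'$ with $n$ values in $I$, coupled with $Z$, such that
\[
E[Z'\mid Z]=Z,\qquad E[Z'^2]=E[Z^2]/\lambda,\qquad\rho(Z,Z')^2=\lambda.
\]
\end{lemma}

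\begin{proof}
Let the values be $z_1<\dots<z_n$, with probabilities $w_i>0$, and let $z_c$ be interior. Since $Z$ has mean zero, $S_i=\sum_{j>i}w_jz_j$ is positive for $1\leq i<n$. We move small masses away from the index $c$. Put
\[
f_i^+=\frac{(1-\lambda)S_i}{\lambda z'_{i+1}-z_i}\quad(c\leq i<n),\qquad
f_i^-=\frac{(1-\lambda)S_{i-1}}{z_i-\lambda z'_{i-1}}\quad(1<i\leq c),
\]
and let all other $f_i^\pm$ be zero. The new values $z_i'$ are defined by
\begin{equation}\label{e:mart}
w_iz_i=(w_i-f_i^+-f_i^-)z_i'+f_i^+z'_{i+1}+f_i^-z'_{i-1}.
\end{equation}
This is an explicit recursion: solve \eqref{e:mart} for $i=n,\dots,c+1$, then for $i=1,\dots,c-1$, and finally for $i=c$.

At $\lambda=1$ the recursion gives $f_i^\pm=0$ and $z_i'=z_i$, and all its denominators are positive. By continuity, for $\lambda<1$ near one the $f_i^\pm$ are small and nonnegative and the $z_i'$ are increasing. They also lie in $I$. Indeed, if $z_i$ is an endpoint of $I$, then $i\in\{1,n\}\setminus\{c\}$, so $f_i^\pm=0$ and $z_i'=z_i$.

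Give the pairs $(z_i,z'_{i\pm1})$ probability $f_i^\pm$, and give $(z_i,z_i')$ the rest of $w_i$. Then \eqref{e:mart} says $E[Z'\mid Z]=Z$, so
\[
E[(Z-\lambda Z')\one_{Z>z_i}]=(1-\lambda)S_i\qquad(1\leq i<n).
\]
For $i\geq c$, the event $\{Z'>z_i'\}$ is $\{Z>z_i\}$ with the atom $(z_i,z'_{i+1})$ added. For $i<c$, it is $\{Z>z_i\}$ with the atom $(z_{i+1},z_i')$ removed. By the choice of $f^\pm$, either change lowers the expectation by $(1-\lambda)S_i$. Thus $E[(Z-\lambda Z')\one_{Z'>z_i'}]=0$ for $1\leq i<n$. Both variables have mean zero, so $E[Z\mid Z']=\lambda Z'$. In particular $E[Z^2]=E[ZZ']=\lambda E[Z'^2]$.

Linear regressions alone do not determine the maximal correlation \cite{Pap}, so we add a familiar monotonicity argument (compare \cite{YYu}). For $\lambda$ near one, both conditional probability matrices are tridiagonal with diagonal entries at least $1/2$. Such matrices preserve nondecreasing functions. So does the self-adjoint operator $Q\psi=E[E[\psi(Z)\mid Z']\mid Z]$, whose largest eigenvalue on centered functions is $\rho(Z,Z')^2$. The identity function has eigenvalue $\lambda$. Let $\psi$ be any nonconstant eigenfunction, with eigenvalue $\zeta\geq0$. Choose $C$ so that both functions $Cz\pm\psi(z)$ are nondecreasing. Then $C\lambda^jz\pm\zeta^j\psi(z)$ are nondecreasing for all $j$, which forces $\zeta\leq\lambda$.
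\end{proof}

\noindent\emph{Part (i).} If $\rho=0$, the point mass at the margins is feasible and $\F=[0,1]^2$. Assume $\rho>0$ and fix $a\in[\rho^2,1]$. By Proposition~\ref{p:basic} it suffices to show $(a,\rho^2/a)\in\F$. Code $e$ as $0$ or $1$, and put
\[
\pi=P(e=1),\qquad I=[-\pi,1-\pi],\qquad q=P(e=1\mid d)-\pi,\qquad V=a\pi(1-\pi).
\]
Then $E[q^2]=\rho^2\pi(1-\pi)\leq V$. We claim that there is a variable $Z$ in $I$, coupled with $q$, such that
\begin{equation}\label{e:claim}
E[Z\mid q]=q,\qquad E[Z^2]=V,\qquad\rho(q,Z)^2\leq E[q^2]/V.
\end{equation}

Suppose first that $q$ has $n<\infty$ values. Consider the couplings $(q,Z)$ in which $Z$ has at most $n$ values in $I$ and
\[
E[Z\mid q]=q,\qquad E[Z^2]\leq V,\qquad\rho(q,Z)^2E[Z^2]\leq E[q^2].
\]
This set contains $Z=q$ and is weakly compact, so some member maximizes $E[Z^2]$. That $Z$ is nonconstant. If $E[Z^2]<V$, then $Z$ has an interior value, because a centered variable on the endpoints of $I$ has variance $\pi(1-\pi)\geq V$. Apply Lemma~\ref{l:step} with $\lambda\geq E[Z^2]/V$, drawing $Z'$ independently of $q$ given $Z$. Since $\rho(q,Z')^2\leq\lambda\rho(q,Z)^2$, the pair $(q,Z')$ belongs to the set and has a larger second moment. This contradiction proves \eqref{e:claim}.

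For general $q$, let $q_j$ be its conditional mean on the $j$th dyadic partition of $I$. Then $q_j\to q$ uniformly, and $0<E[q_j^2]\leq E[q^2]$ for large $j$. Take $Z_j$ satisfying \eqref{e:claim} for $q_j$, and pass to a weak subsequential limit of $(q_j,Z_j)$. The identities $E[(Z_j-q_j)f(q_j)]=0$ for continuous $f$ and $E[Z_j^2]=V$ pass to the limit. Lower semicontinuity gives the last condition in \eqref{e:claim}.

Finally, draw $Z$ independently of $d$ given $q$. Let $p_1=\pi+Z$ and $p_0=1-p_1$, and let $r$ be the law of $d$ given $Z$. Then $E[r(B)]=P(d\in B)$ and
\[
E[p_1r(B)]=E[(\pi+Z)\one_{d\in B}]=E[(\pi+q)\one_{d\in B}]=P(e=1,d\in B).
\]
So the law of $(p,r)$ is feasible. It has $R_p^2=a$ and $R_r^2=\rho(d,Z)^2\leq\rho(q,Z)^2\leq\rho^2/a$.

\medskip
\noindent\emph{Part (ii).} Take the $3\times3$ table with entries $1/33$ on the diagonal and $5/33$ elsewhere. Its margins are uniform, $\rho=4/11$, and every feasible distribution satisfies
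\[
E[(p-u)\cdot(r-u)]=P(e=d)-\tfrac13=-\tfrac23\rho.
\]
Suppose $R_p^2,R_r^2\leq\rho$. By \eqref{e:gini}, both $E|p-u|^2$ and $E|r-u|^2$ are at most $2\rho/3$. Expanding the square gives $E|p+r-2u|^2\leq0$. Thus $r=2u-p$ almost surely, and $E|p-u|^2=2\rho/3=8/33$.

Since $r\geq0$, all entries of $p$ are at most $2/3$. Such probability vectors form a hexagon whose vertices are the permutations of $(2/3,1/3,0)$. Hence $|p-u|^2\leq2/9<8/33$, a contradiction.

For larger sizes, split one row into $m-2$ equal rows and one column into $n-2$ equal columns. This does not change $\rho$. Merging the categories again maps feasible distributions to feasible distributions without increasing $R_p^2$ or $R_r^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:phi}}\label{a:phi}
We may assume $\sigma>0$. Put $s=a/35$ and $t=b/35$, so that $0<s,t\leq1/35$ and $\sigma^2\leq st$. Every kernel $N$ with $0\leq N\leq|K|$ has operator norm at most $\sigma$.

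\begin{lemma}\label{l:split}
If $0\leq N\leq|K|$, then $N=N_1+N_2$ for nonnegative kernels with disjoint supports such that $N_1\one\leq s$ and $N_2^*\one\leq t$. The same holds with $s$ and $t$ exchanged.
\end{lemma}

\begin{proof}
Let $I$ and $J$ be nonempty sets of rows and columns. Then some $x\in I$ has $(N\one_J)(x)\leq s$, or some $y\in J$ has $(N^*\one_I)(y)\leq t$. Otherwise $\langle\one_I,N\one_J\rangle^2>st\|\one_I\|^2\|\one_J\|^2$, contrary to the norm bound. Start with the whole table. Assign the remaining entries of such a row to $N_1$, or those of such a column to $N_2$. Delete that row or column and repeat.
\end{proof}

Apply the lemma to the positive and negative parts of $K$, with opposite roles for $s$ and $t$:
\[
K_+=N_1+N_2,\quad N_1\one\leq s,\quad N_2^*\one\leq t;\qquad
K_-=D_1+D_2,\quad D_1\one\leq t,\quad D_2^*\one\leq s.
\]
Here $0\leq D_i\leq1$ and $D_1D_2=0$ entrywise. With $c=1-s-t$ we have the entrywise identity
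\begin{equation}\label{e:three}
L=(sL+cN_1)+(tL+cN_2)+c(1-D_1)(1-D_2).
\end{equation}

Suppose $P$ is written as a finite sum of terms $wAB^\top$, with $w>0$ and nonzero nonnegative vectors $A,B$. Placing mass $wA(\one)B(\one)$ at $(A/A(\one),B/B(\one))$ gives a feasible distribution. Each term contributes
\[
wB(\one)\frac{A(h)^2}{A(\one)}\ \text{ to }E[p(h)^2],\qquad wA(\one)\frac{B(g)^2}{B(\one)}\ \text{ to }E[r(g)^2].
\]
We decompose each part of \eqref{e:three}, multiplied by $u_xv_y$, in this way. Zero terms are discarded. Fix standard scores $h$ and $g$.

\medskip
\noindent\emph{The first two parts.} Decompose $S=sL+cN_1$ into its rows. Since $s\leq S\one\leq2s$, the contribution to $E[p(h)^2]$ is $\langle S\one,h^2\rangle\leq2s$. The contribution to $E[r(g)^2]$ is
\[
\sum_xu_x\frac{(Sg)(x)^2}{(S\one)(x)}\leq\frac{\|sKg+cN_1g\|^2}{s}\leq\frac{\sigma^2}{s}\leq t.
\]
Decomposing the second part into columns contributes at most $s$ and $2t$. Together the two parts contribute at most $3s$ and $3t$.

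\medskip
\noindent\emph{The third part.} Let $k=\lceil1/(3s)\rceil$ and $l=\lceil1/(3t)\rceil$. Draw $X_1,\dots,X_k$ from $u$ and $Y_1,\dots,Y_l$ from $v$, all independently. Define
\[
\alpha(x)=\frac{\prod_{j=1}^l(1-D_1(x,Y_j))}{(1-D_1\one(x))^{l-1}},\qquad
\beta(y)=\frac{\prod_{i=1}^k(1-D_2(X_i,y))}{(1-D_2^*\one(y))^{k-1}},
\]
\[
A=\frac1k\sum_{i=1}^k\alpha(X_i)\delta_{X_i},\qquad B=\frac1l\sum_{j=1}^l\beta(Y_j)\delta_{Y_j},
\]
where $\delta_x$ is the point mass at $x$. By symmetry and independence,
\[
E[A_xB_y]=E[\alpha(x)\one_{Y_1=y}]\,E[\beta(y)\one_{X_1=x}]=u_xv_y(1-D_1(x,y))(1-D_2(x,y)).
\]
So $cE[AB^\top]$ is a decomposition of the third part. Since $(1-t)^{l-1}\geq1-(l-1)t\geq2/3$, we have $\alpha\leq3/2$. Likewise $\beta\leq3/2$, and hence $B(\one)\leq3/2$.

Next we bound $\Var A(f)$ for a function $f$ with $\|f\|=1$. Given the $Y_j$, the variable $A(f)$ has mean $\langle\alpha,f\rangle$ and variance at most $\|\alpha f\|^2/k$. Since $E\alpha=1-D_1\one\leq1$, we have $E\|\alpha f\|^2\leq3/2$.

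Let $\alpha_j$ be $\alpha$ with the $j$th factor of its numerator omitted. It is independent of $Y_j$, has mean one, and is at most $3/2$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var F\leq\sum_jE(F-F_j)^2$ when $F$ is a function of independent variables and $F_j$ does not depend on the $j$th of them. It gives
\[
\Var\langle\alpha,f\rangle\leq\sum_jE\bigl[\bigl(D_1^*(\alpha_jf)\bigr)(Y_j)^2\bigr]\leq\sigma^2\sum_jE\|\alpha_jf\|^2\leq\tfrac32l\sigma^2.
\]
Therefore
\begin{equation}\label{e:var}
\Var A(f)\leq\tfrac32\bigl(1/k+l\sigma^2\bigr)\leq\tfrac32\bigl(3s+s/3+st\bigr)\leq5.1s.
\end{equation}
Also $|EA(h)|=|\langle D_1\one,h\rangle|\leq\sigma$, so $E[A(h)^2]\leq6s$.

It remains to handle small values of the denominator $A(\one)$. Let $H=\frac1k\sum_{i\geq2}\alpha(X_i)$, so that $H\leq A(\one)$. The argument for \eqref{e:var} gives $\Var H\leq5.1s$. Moreover $0\leq1-EH\leq1/k+\sigma$, and $(1/k+\sigma)^2\leq(3s+\sqrt{st})^2\leq16s/35$. Thus $E(1-H)^2\leq6s$.

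For $z>0$ we have $1/z\leq2+(1-z)_+^2/z$. Combining this with $A(h)^2\leq A(\one)A(h^2)$ gives
\[
\frac{A(h)^2}{A(\one)}\leq2A(h)^2+(1-A(\one))_+^2\,A(h^2).
\]
By symmetry in the $X_i$, and because $H$ is independent of $X_1$, the last term has expectation
\[
E\bigl[(1-A(\one))_+^2\,\alpha(X_1)h(X_1)^2\bigr]\leq\tfrac32E[(1-H)^2]\,E[h(X_1)^2]\leq9s.
\]
The third part therefore contributes at most $\frac32(12s+9s)=31.5s$ to $E[p(h)^2]$.

The construction does not depend on $h$, so $R_p^2\leq34.5s\leq a$. By symmetry, the same distribution has $R_r^2\leq34.5t\leq b$. The statement about $\phi$ follows from \eqref{e:norms} and \eqref{e:sandwich}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:weak}}\label{a:weak}
It suffices to construct a feasible distribution with $R_p^2\leq1/k+\rho^2$ and $R_r^2\leq8k^3M^k\rho^2$. Since $M\geq1$, mixing it with the symmetric construction in proportions $\lambda$ and $1-\lambda$ then proves the theorem.

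Draw $Y$ from $v$. Given $Y=y$, draw $X_1,\dots,X_k$ independently from $P(e\in\cdot\mid d=y)$. Let $p$ be their empirical distribution, and let $r$ be the law of $Y$ given $X_1,\dots,X_k$. Then $E[p_xr_y]=E[p_x\one_{Y=y}]=P_{xy}$. For a standard score $h$,
\[
E[p(h)^2]=\frac1k+\Bigl(1-\frac1k\Bigr)\|K^*h\|^2\leq\frac1k+\rho^2.
\]

Put $\Lambda_j(y)=\prod_{i\leq j}L(X_i,y)$ and $G_j=\langle\Lambda_j,\one\rangle$, and note that $\Lambda_j\leq M^j$. Write $E_0$ for expectation when the $X_i$ are independent with law $u$. The actual law of $(X_1,\dots,X_k)$ has density $G_k$ with respect to this one, and $r(g)=\langle\Lambda_k,g\rangle/G_k$. Let $g$ be a standard score. Split according to whether $G_k\geq1/2$, and use $r(g)^2\leq r(g^2)$ when $G_k<1/2$. This gives
\begin{equation}\label{e:twoterms}
E[r(g)^2]\leq2E_0\langle\Lambda_k,g\rangle^2+E[g(Y)^2\one_{G_k<1/2}].
\end{equation}
For any function $f$,
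\begin{equation}\label{e:inc}
\langle\Lambda_{j+1},f\rangle-\langle\Lambda_j,f\rangle=\bigl(K(\Lambda_jf)\bigr)(X_{j+1}).
\end{equation}
Under $E_0$ these are martingale differences, and $E_0\Lambda_j(y)^2\leq M^jE_0\Lambda_j(y)=M^j$. Since $\langle\Lambda_0,g\rangle=0$,
\[
E_0\langle\Lambda_k,g\rangle^2\leq\rho^2\sum_{j<k}E_0\|\Lambda_jg\|^2\leq kM^k\rho^2.
\]

For the second term of \eqref{e:twoterms}, condition on $Y=y$. Since $G_0=1$, the event $G_k<1/2$ requires a first $j<k$ with $|G_{j+1}-G_j|>1/(2k)$. If no earlier increment was this large, then $G_j\leq3/2$, so $\|\Lambda_j\|^2\leq\frac32M^j$. Given the past, the law of $X_{j+1}$ has density at most $M$ with respect to $u$. By \eqref{e:inc} and Markov's inequality, the probability that a given $j$ is the first is at most
\[
(2k)^2M\rho^2\cdot\tfrac32M^j\leq6k^2M^k\rho^2.
\]
Hence $P(G_k<1/2\mid Y=y)\leq6k^3M^k\rho^2$ for every $y$. Now \eqref{e:twoterms} gives $R_r^2\leq(2k+6k^3)M^k\rho^2\leq8k^3M^k\rho^2$. \hfill$\blacksquare$

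\subsection{Proof of Theorem~\ref{t:random}}\label{a:random}
All assertions about $W$ below hold with probability tending to one. Let $w=EW_{11}$. By Hoeffding's inequality, the row sums $W_{x+}$ and column sums $W_{+y}$ are $(1+o(1))nw$ uniformly. In particular $|u|^2,|v|^2\leq2/n$. So \eqref{e:gini} shows that every feasible distribution satisfies
\begin{equation}\label{e:sum}
E\bigl(|p|^2+|r|^2\bigr)\leq R_p^2+R_r^2+4/n.
\end{equation}

The number $\rho$ is the second singular value of the matrix $W_{xy}/\sqrt{W_{x+}W_{+y}}$. It is at most the spectral norm of what remains after subtracting the rank-one matrix $w/\sqrt{W_{x+}W_{+y}}$. An $n\times n$ matrix of independent, centered, uniformly bounded entries has spectral norm $O(\sqrt n)$ with probability tending to one \cite[Theorem 4.4.5]{Ver}. Hence $\rho=O(n^{-1/2})$. Also $\phi^2\to\Var(W_{11})/w^2>0$, so \eqref{e:norms} gives $\rho=\Theta(n^{-1/2})$.

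\medskip
\noindent\emph{Part (i).} Consider $k\times l$ submatrices of ones with $kl\log(1/\theta)\geq(k+l)\log(n\log n)$. Their expected total number is at most
\[
\sum_{k,l\geq1}\frac{n^{k+l}}{k!\,l!}(n\log n)^{-(k+l)}=\bigl(\exp(1/\log n)-1\bigr)^2\to0.
\]
So every $k\times l$ submatrix of ones has $1/k+1/l>\log(1/\theta)/\log(n\log n)=(1-o(1))\tau$. The supports of $p$ and $r$ almost surely span such a submatrix, and then $|p|^2+|r|^2\geq1/k+1/l$. With \eqref{e:sum} this proves the second inclusion.

For the first inclusion, apply Theorem~\ref{t:weak} with
\[
M=\max L=\frac{1+o(1)}{\theta},\qquad k=\Bigl\lceil\frac{1}{(1+\gamma/2)\tau}\Bigr\rceil,\qquad\lambda=\frac a{a+b}.
\]
Then $M^k=n^{1/(1+\gamma/2)+o(1)}$, so $8k^3M^k\rho^2=o(\tau)$. Since $a\geq\gamma\tau$, for large $n$ we have
\[
R_p^2\leq\frac{1+\gamma/2}{1+\gamma}\,a+o(\tau)\leq a,
\]
uniformly in $(a,b)$. Likewise $R_r^2\leq b$.

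\medskip
\noindent\emph{Part (ii).} We use Maurey's empirical method (see \cite{Ver}). Write $W_{xy}=1+\epsilon\xi_{xy}$ with independent signs $\xi_{xy}$, and let $k=\lceil24\epsilon^{-2}\log n\rceil$. There are at most $n^{2k}$ pairs $(\hat p,\hat r)$ of empirical distributions of $k$ categories. By Hoeffding's inequality, each pair violates
\begin{equation}\label{e:net}
\hat p^\top\xi\hat r\leq\sqrt{6k\log n}\;|\hat p|\,|\hat r|
\end{equation}
with probability at most $n^{-3k}$. So \eqref{e:net} holds for all pairs. The law of large numbers also gives $\sum_{x,y}P_{xy}\xi_{xy}=\epsilon+o(1)$.

Fix such a table and a feasible distribution. Given $(p,r)$, let $\hat p$ and $\hat r$ be the empirical distributions of independent samples of size $k$ from $p$ and from $r$. Then $E[\hat p_x\hat r_y]=P_{xy}$, and $E|\hat p|^2\leq E|p|^2+1/k$, and similarly for $\hat r$. Take expectations in \eqref{e:net}, and use $2|\hat p||\hat r|\leq|\hat p|^2+|\hat r|^2$ and \eqref{e:sum}. We obtain
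\[
\epsilon+o(1)\leq\sqrt{6k\log n}\,\Bigl(\frac{R_p^2+R_r^2}{2}+\frac1k+\frac2n\Bigr)
=(1+o(1))\frac{6\log n}{\epsilon}\,(R_p^2+R_r^2)+\frac\epsilon2+o(1).
\]
Thus $R_p^2+R_r^2\geq(1-o(1))\epsilon^2/(12\log n)$, uniformly over feasible distributions. \hfill$\blacksquare$

\subsection{Proofs of Corollaries~\ref{c:loss} and~\ref{c:log}}\label{a:cor}
Theorem~\ref{t:binary}(i) gives $\kappa_2=1$. Theorem~\ref{t:phi} and \eqref{e:norms} give $\kappa_m\leq35\sqrt{m-1}$. The $3\times3$ table of Section~\ref{s:plane} has $\rho=1/2$, and $(a,a)\notin\F$ for $a<5/8$. Splitting a row as in Appendix~\ref{a:binary} then gives $\kappa_m\geq5/4$ for all $m\geq3$. For large $m$, Theorem~\ref{t:random}(i) with $n=m$ and $\theta=1/2$ supplies a table with $\rho=O(m^{-1/2})$ and $(\tau/3,\tau/3)\notin\F$. Hence $\kappa_m\geq\tau/(3\rho)\geq c\sqrt m/\log m$. Decreasing $c$ covers the remaining values of $m$. This proves Corollary~\ref{c:loss}.

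For Corollary~\ref{c:log}, fix $\gamma\in(0,1)$ and take $k=\lfloor(1-\gamma)\log\delta^{-2}/\log M\rfloor$ in Theorem~\ref{t:weak}. Then
\[
\Sigma(\delta)\leq\frac1k+16k^3\delta^{2\gamma}=\frac{1+o(1)}{1-\gamma}\cdot\frac{\log M}{\log\delta^{-2}}.
\]
Conversely, fix $\theta\in(1/M,1)$. With probability tending to one, the tables of Theorem~\ref{t:random}(i) have $L\leq M$ and $\rho\leq Cn^{-1/2}$, where $C$ depends only on $\theta$. Taking $n=\lceil C^2\delta^{-2}\rceil$ gives
\[
\Sigma(\delta)\geq(1-\gamma-o(1))\,\frac{\log(1/\theta)}{\log\delta^{-2}}.
\]
Letting $\gamma\to0$ and $\theta\to1/M$ completes the proof. \hfill$\blacksquare$

\end{document}
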